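# Sharp Depth–Width Rates for Deep Convolutional Networks on Multi-Feature Functions on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the uniform approximation of $f(F_1,\dots,F_{d^*})$ on $\mathbb S^{d-1}$ by $J$ single-channel convolutional layers followed by one sigmoidal layer of width $N$. For $f$ of Hölder smoothness $\beta\le1$ and features of Sobolev smoothness $r$, Huang obtained the rate $N^{-\beta/d^*}$ when $J$ is a suitable power of $N$. For the same architecture and all $\beta,r>0$, we prove the rate
$$J^{-2r\min(\beta,1)/(d-1)}+(J^2+JN\log N)^{-\beta/d^*}.$$
When $N\ge J$, $d^*<d$ and the second term dominates, the order $(JN\log N)^{-\beta/d^*}$ is optimal. This holds for piecewise rational activations with arbitrary weights, and for the logistic function with polynomially bounded output coefficients. The convolutional layers attaining this order do not depend on $f$. We also treat connection matrices of prescribed rank, polynomial features and symmetric polynomial features.

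**Keywords:** convolutional neural networks; composite functions; optimal approximation rates; sigmoidal activation; Sobolev space

**MSC:** 68T07, 41A25, 41A46

## 1. Introduction

A typical deep convolutional neural network (DCNN) extracts features by convolutions and passes them to a fully connected layer. Its size is described by the convolutional depth $J$ and the width $N$ of that layer. We ask what accuracy these two resources give together.

Zhou proved that DCNNs are universal [2] and that, with downsampling, they simulate fully connected networks [3]. Rates on the sphere were obtained in [4,5]. For smoothness $\beta$ in $D$ variables, the rate $J^{-\beta/D}$ holds under weight constraints when $\beta<(D+3)/2$ [6]. With many downsampling layers, the rate $J^{-2\beta/D}$ of very deep fully connected networks carries over, at least up to logarithms [7,8].

Composite structure lowers the effective dimension. Mao, Shi and Zhou treated one polynomial feature [9] and then several [10]. Huang [1] considered
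$$f^*(x)=f(F_1(x),\dots,F_{d^*}(x)),\qquad x\in\mathbb S^{d-1},\tag{1}$$
with $F_\tau\in W^r_\infty(\mathbb S^{d-1})$, and obtained the error $O(N^{-\beta/d^*})$ for $\beta\le1$. Taking the better of the depth and width estimates would give $(J^2+N)^{-\beta/d^*}$ for the outer function.

We replace $N$ in this expression by $JN\log N$ and show that the new term is optimal. More generally, a connection matrix of rank $R$ contributes $RN\log N$.

Fully connected ReLU networks of width $W$ and depth $L$ attain the rate $(W^2L^2\log W)^{-\beta/D}$ [11,12]; see [13] for compositions. Those constructions store digits in weights and decode them in later layers. Here the large matrix feeds the last hidden layer, so no layer is left for decoding.

Our starting point is instead the fact that $N$ threshold units on $R$ inputs can shatter order $RN\log N$ points. This is due to Sakurai [14] and, for unions of half-spaces, to Csikós, Kupavskii and Mustafa [15], who build on Pach and Tardos [16]. We turn this capacity for signs on special finite sets into uniform approximation of any order, using only $O(R+\log N)$ convolutional layers. The $J^2$ terms come from a theorem of Siegel [17], which we transfer to the present architecture.

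## 2. Preliminaries

Let $d\ge3$, $2\le s\le d$, $r,\beta>0$ and $\bar\beta=\min(\beta,1)$. Positive constants $C,c$, and those in $O(\cdot)$ and $\asymp$, may depend on the dimensions, smoothness indices, polynomial degrees, $s$ and the activation. They never depend on $J,N,R$. Put $\sigma(t)=\max(t,0)$ and $\operatorname{clip}(t)=\sigma(t)-\sigma(t-1)$.

### 2.1. Convolutional Networks with Downsampling

A filter $w$ is a sequence supported in $\{0,\dots,s\}$. It maps $v\in\mathbb R^k$ to $w*v\in\mathbb R^{k+s}$, where $(w*v)_i=\sum_lw_{i-l}v_l$. A bias $b\in\mathbb R^{k+s}$ is *admissible* if $b_{s+1}=\dots=b_k$.

**Definition 1.** Let $1\le J_1<J_2\le J$, $h^{(0)}(x)=x$ and
$$h^{(j)}=\sigma(w^{(j)}*h^{(j-1)}-b^{(j)}),\qquad 1\le j\le J_2,$$
except that layer $J_1$ keeps only the coordinates with index divisible by $d$. The biases are admissible for $j\ne J_1,J_2$. The space $\mathfrak H_{J,N,R}$ consists of all functions
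$$x\mapsto\mathbf c\cdot\hat\sigma\big(Ah^{(J_2)}(x)-\mathbf b\big),\qquad \mathbf b,\mathbf c\in\mathbb R^N,\quad\operatorname{rank}A\le R.$$

We always take $R\le d+sJ$. For $R=d+sJ$ the rank condition is void and we recover the architecture of [1], whose second downsampling has factor one. For a class $\mathcal G$, write
$$E(\mathcal G)=\sup_{g\in\mathcal G}\ \inf_{\tilde g\in\mathfrak H_{J,N,R}}\|g-\tilde g\|_\infty .$$

Our upper bounds assume that $\hat\sigma$ is continuous and satisfies one of the following.

- **(S1)** It has finite limits at $\pm\infty$ and is $C^2$ near a point $u_0$ with $\hat\sigma'(u_0)\ne0$.
- **(S2)** For an integer $q\ge1$, the ratio $\hat\sigma(u)/|u|^q$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

These conditions cover all activations allowed in [1], as well as the ReLU. Our lower bounds assume one of the following.

- **(L1)** $\hat\sigma$ is piecewise rational with finitely many pieces, for example $\sigma^q$ or $u/(1+|u|)$.
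- **(L2)** $\hat\sigma$ is bounded and monotone, and $\mathfrak H_{J,N,R}$ is restricted by $\|\mathbf c\|_1\le(JN)^a$. Here $a>0$ is fixed, and constants may depend on it.

Under (S1), all networks that we construct satisfy $\|\mathbf c\|_1\le(JN)^{a_0}$ for a constant $a_0$. For the logistic function and $a\ge a_0$, the upper and lower bounds therefore concern the same space.

### 2.2. Sobolev Space on the Sphere and Hölder Classes

Let $\Delta_0$ be the Laplace–Beltrami operator and $\|F\|_{W^r_\infty(\mathbb S^{d-1})}=\|(I-\Delta_0)^{r/2}F\|_\infty$. Since $(I-\Delta_0)^{-r/2}$ is an average of heat operators, $\|F\|_\infty\le\|F\|_{W^r_\infty}$.

On a cube in $\mathbb R^D$, $W^\beta_\infty$ denotes the Hölder space $C^{k,\beta-k}$ with $k=\lceil\beta\rceil-1$. Its elements extend to $\mathbb R^D$ with comparable norm. The extensions belong to the Besov space $B^\beta=B^\beta_{\infty,\infty}(\mathbb R^D)$, normed by
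$$\|g\|_{B^\beta}=\|g\|_\infty+\sup_{t\ne0}|t|^{-\beta}\|\Delta_t^{\lfloor\beta\rfloor+1}g\|_\infty,$$
where $\Delta_t$ is the difference operator with step $t$.

### 2.3. Known Approximation and Counting Results

A *narrow network* is a fully connected ReLU network of width $O(1)$ with affine output. Such networks can be composed, boundedly many can run in parallel, and they can carry boundedly many values unchanged.

**Proposition 1.**

(a) ([5]; see [1, Proposition 1].) A function $F$ on the sphere is within $Cn^{-r}\|F\|_{W^r_\infty}$ of a spherical polynomial of degree at most $n$.

(b) (Whitney's inequality [22].) On a cube of side $t$, a function $g\in B^\beta$ is within $Ct^\beta\|g\|_{B^\beta}$ of a polynomial of total degree at most $\lfloor\beta\rfloor$.

(c) ([17, Theorem 2].) On a fixed cube in $\mathbb R^D$, a function $g\in B^\beta$ is within $CL^{-2\beta/D}\|g\|_{B^\beta}$ of a ReLU network of width $25D+31$ and depth $L$.

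(d) ([18]; see also [17].) A narrow network of depth $O(\log(2/\delta))$ computes a product of boundedly many bounded factors to accuracy $\delta\in(0,1)$.

(e) (Warren's bound [23].) Any $m$ real polynomials of degree at most $k\ge1$ in $W$ variables have at most $(8ekm)^W$ sign vectors in $\{-1,0,1\}^m$.

(f) ([2].) A sequence supported in $\{0,\dots,M\}$, $M\ge1$, is a convolution of at most $\lceil M/(s-1)\rceil$ filters.

## 3. Approximating Functions with Multiple Features on the Sphere

Let $\mathcal F$ be the class of functions (1) with $\|F_\tau\|_{W^r_\infty(\mathbb S^{d-1})}\le1$ and $\|f\|_{W^\beta_\infty([-1,1]^{d^*})}\le1$. Other norm bounds reduce to these by extension and rescaling. Define
$$K_-=J^2+RN\log N,\qquad K_+=(J^2+RN)\log(JN),\qquad\gamma=\min\Big\{\frac\beta{d^*},\frac{r\bar\beta}{d-1}\Big\}.$$
If $RN\ge cJ^2$, then $N$ is at least a constant multiple of $J$, so $K_-\asymp K_+\asymp RN\log N$. From now on, $J,N,R$ exceed a sufficiently large constant.

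**Theorem 1.** (i) Under (S1) or (S2),
$$E(\mathcal F)\le C\Big(J^{-2r\bar\beta/(d-1)}+(J^2+RN\log N)^{-\beta/d^*}\Big).\tag{2}$$
If $RN\log N\ge J^2$, the convolutional layers can be chosen independently of $f$.

(ii) Under (L1) or (L2), if $d^*<d$, then $E(\mathcal F)\ge cK_+^{-\gamma}$.

When both parts apply, $RN\ge cJ^2$ and the second term of (2) dominates, it follows that
$$E(\mathcal F)\asymp(RN\log N)^{-\beta/d^*}.\tag{3}$$

### 3.1. Proof of Theorem 1

We first show that the convolutional layers can carry out any narrow computation and finish with one wide layer.

**Lemma 1.** Let $X\subset\mathbb R^d$ be compact. Let $V$ consist of $L$ ReLU layers of width $k\ge d$, followed by a ReLU layer of width $W$. There are convolutional layers as in Definition 1, with all biases admissible and $J_2\le C_k(L+W)$, such that on $X$ every component of $V$ is a coordinate of $h^{(J_2)}$.

*Proof.* We use the following block from [2]. Suppose a layer outputs $v(x)+B_0\mathbf 1$ with $v$ bounded, and factor a given sequence as $U=w^{(p)}*\dots*w^{(1)}$. For $j<p$, use the bias $B_{j-1}w^{(j)}*\mathbf 1-B_j\mathbf 1$, with $B_j$ so large that the ReLU acts as the identity. For $j=p$, use $B_{p-1}w^{(p)}*\mathbf 1+\theta$. The output is $\sigma(U*v-\theta)$. All these biases are admissible if $\theta$ is.

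For the first block, set $U_{(i+1)d-i}=1$ for $1\le i\le d$, let the other entries vanish, and take $\theta=-B\mathbf 1$ with $B$ large. Downsampling gives $(0,x_1,\dots,x_d,0,\dots)+B\mathbf 1$. One further layer, with the identity filter, adds a constant $H>0$ to the first coordinate. This constant will supply the position-dependent biases.

Suppose now that $v$ vanishes except for $v_{p_0}=H$ and $v_{p_j}=y_j(x)$, $1\le j\le k$. Here $p_j=p_0+je$, the spacing $e$ is $1$ or $k+1$, and vectors are extended by zeros. We want to compute
$$y_i'=\sigma\Big(\sum_ja_{ij}y_j+b_i\Big),\qquad1\le i\le k'.$$
If $e=1$, let $e'=k+1$ and allow any $k'$. Otherwise let $e'=1$ and require $k'=k$. Put $p_i'=p_k+ie'$. The differences $p_i'-p_j$, for $0\le i\le k'$ and $0\le j\le k$, are distinct integers in $[0,(k+1)(k'+1))$. With $\Theta=1+\max|a_{ij}|$, we may therefore define
$$U_{p_0'-p_0}=\Theta+1,\qquad U_{p_i'-p_0}=\Theta+b_i/H,\qquad U_{p_i'-p_j}=a_{ij}\qquad(i,j\ge1),$$
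with all other entries zero.

The vector $\sigma(U*v-\Theta H\mathbf 1)$ equals $H$ at $p_0'$ and $y_i'$ at $p_i'$. At any other position, $H$ is multiplied by zero or by some $a_{ij}$. The argument of $\sigma$ there is at most $-H+\|U\|_\infty\sum_j|y_j|$, which is negative on $X$ for large $H$. Thus the form of $v$ is reproduced, with spacing $e'$, after $O_k(k')$ layers.

Insert an identity layer if needed to make $L$ even, so that the wide layer starts from spacing one. A single large $H$ works for all the steps. ∎

The next lemma handles the features.

**Lemma 2.** There are coordinate projections $\pi_\nu:\mathbb R^d\to\mathbb R^{d-1}$ and ReLU networks $\chi_\nu:\mathbb S^{d-1}\to[0,1]$ of bounded size such that every $F$ with $\|F\|_{W^r_\infty}\le1$ can be written as
$$F=\sum_{\nu=1}^{2d}\chi_\nu\cdot(g_\nu\circ\pi_\nu),\qquad\|g_\nu\|_{B^r}\le C.\tag{4}$$
Moreover, for each $L\ge1$ there is a narrow network $\hat F$ of depth $O(L)$ with $|\hat F|\le1$ and $\|F-\hat F\|_\infty\le CL^{-2r/(d-1)}$.

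*Proof.* Number the hemispheres $\{\pm x_i>0\}$ by $\nu$. Let $\pi_\nu$ delete $x_i$, and put $t_\nu=\sigma(\pm2\sqrt d\,x_i-1)$. Then $\sum_\nu t_\nu\ge1$ on the sphere. The functions
$$\chi_\nu=\operatorname{clip}(t_1+\dots+t_\nu)-\operatorname{clip}(t_1+\dots+t_{\nu-1})$$
are nonnegative, sum to one, and vanish where $t_\nu=0$. Choose a smooth $\rho$ supported in the open unit ball and equal to one for $|z|^2\le1-1/(4d)$. The identity in (4) holds with $g_\nu=\rho\cdot(F\circ\pi_\nu^{-1})$, the inverse being taken in the hemisphere.

By Proposition 1(a), $F=\sum_{j\ge0}P_j$ with $\deg P_j\le2^j$ and $\|P_j\|_\infty\le C2^{-jr}$. Partial derivatives in the chart have the form $x_i^{-1}(x_i\partial_l-x_l\partial_i)$. The operator in parentheses does not increase degrees. By Bernstein's inequality on circles, its norm on polynomials of degree at most $2^j$ is at most $2^j$. With $k=\lfloor r\rfloor+1$, we obtain
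$$\|\Delta_t^kg_\nu\|_\infty\le C\sum_j2^{-jr}\min\{1,(2^j|t|)^k\}\le C|t|^r.$$
For the last assertion, apply Proposition 1(c,d) to (4) and truncate to $[-1,1]$. ∎

For the outer function we need a gate, which passes one input when a second input is small. The passage from (S2) to truncated powers follows [21].

**Lemma 3.** Assume (S1) or (S2), and let $0<\delta<1$. There is $Q\ge6$ with the following property. For every $Y>0$, some linear combination $G(t,y)$ of $O(1)$ units $\hat\sigma(a_1t+a_2y-b)$ satisfies $G(0,y)=0$ for all $y$ and, for $|t|\le1$ and $|y|\le Y$,
$$|G(t,y)-t|\le\delta\ \text{ if }|y|\le2/Q,\qquad|G(t,y)|\le\delta\ \text{ if }|y|\ge Q/2.$$
Under (S1), its output coefficients are $O(1/\delta)$.

*Proof.* Under (S1), take
$$G(t,y)=\frac{\hat\sigma(u_0+y+\eta t)-\hat\sigma(u_0+y)}{\eta\,\hat\sigma'(u_0)}.$$
For small $\eta$ and $|y|$ we have $|G-t|\le C(\eta+|y|)$. For fixed $\eta$, $G\to0$ uniformly in $|t|\le1$ as $|y|\to\infty$. Choose $\eta=c\delta$ and then $Q$ large.

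Under (S2), take $Q=6$. The function
$$\sigma(y+2+t)-\sigma(y+2)-\sigma(y-2+t)+\sigma(y-2)$$
equals $t$ for $|y|\le1$ and zero for $|y|\ge3$. As $\lambda\to\infty$, $\lambda^{-q}\hat\sigma(\lambda u)\to\sigma(u)^q$ locally uniformly. Difference quotients of $\sigma^q$ of order $q-1$ converge uniformly to $q!\,\sigma$. So $q$ units approximate $\sigma$ within $\delta/4$ on $[-Y-3,Y+3]$. Substitute this approximant in all four terms. ∎

The following lemma stores $n2^n$ bits in $2^{n+1}$ words. It is a shift-register form of the rectangle construction in [16].

**Lemma 4.** For every table $\varepsilon:\{0,\dots,n-1\}\times\{0,1\}^n\to\{0,1\}$, there is a set $\Xi$ of $2^{n+1}$ binary words $\xi=(\xi_0,\dots,\xi_{2n})$ such that
$$\varepsilon(j,v)=\#\{\xi\in\Xi:(\xi_j,\dots,\xi_{j+n+1})=(0,v,1)\}\qquad\text{for all }j,v.$$

*Proof.* Let $\Xi$ be the solution set of
$$\xi_j+\xi_{j+n+1}\equiv\varepsilon(j,\xi_{j+1},\dots,\xi_{j+n})\pmod2,\qquad0\le j<n.$$
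Solving forwards and backwards shows that any values of $n+1$ consecutive letters extend to exactly one solution. Hence $|\Xi|=2^{n+1}$. Exactly one solution has $(\xi_j,\dots,\xi_{j+n})=(0,v)$, and its next letter is $\varepsilon(j,v)$. ∎

We now give the main construction.

**Lemma 5.** Assume (S1) or (S2), fix $D$, and let $n,M\ge1$ be integers. There is a map $\Phi$ on $[0,1]\times[-1,1]^D$, given by a narrow network of depth $O(n+\log M)$ followed by a ReLU layer of width $O(M)$, with the following property. For every $g$ with $\|g\|_{B^\beta}\le1$, there is a sum of $O(n2^n)$ terms such that
$$\sup_{\chi,z}\Big|\chi g(z)-\sum_k\hat c_k\hat\sigma\big(\hat a_k\cdot\Phi(\chi,z)-\hat b_k\big)\Big|\le C(Mn^22^n)^{-\beta/D}.$$
Under (S1), $\sum_k|\hat c_k|\le C(n2^n)^2(Mn^22^n)^{\beta/D}$.

*Proof.* Set $\mu=\lfloor\log_2M\rfloor$, $\kappa=\lfloor\log_2n\rfloor$ and
$$\ell_0=\Big\lfloor\frac{\mu+\kappa+n}D\Big\rfloor,\qquad\ell_1=\Big\lfloor\frac\kappa D\Big\rfloor,\qquad h=2^{-\ell_0-\ell_1},\qquad\delta=\frac{h^\beta}{n2^n}.$$
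Then $h\asymp(Mn^22^n)^{-1/D}$. Take $Q$ from Lemma 3.

*Step 1: localization.* We use shifted grids, as in [20]. After rescaling, $z\in[0,1/2]^D$. Put
$$\Lambda(t)=\operatorname{clip}\big(4\operatorname{dist}(t,\mathbb Z)-\tfrac12\big),\qquad\psi(z)=\prod_{i=1}^D\Lambda(z_i/h).$$
Since $\Lambda(t)+\Lambda(t+\frac12)=1$, we have $\sum_{e\in\{0,1\}^D}\psi(z+he/2)=1$. We translate $g$ and run the $2^D$ constructions in parallel. It then suffices to approximate $\chi\psi g$ for $z\in[0,1]^D$. On $\Omega=\{z\in[0,1]^D:\psi(z)>0\}$, every coordinate has distance more than $h/8$ from $h\mathbb Z$.

*Step 2: quantization.* Call the dyadic cubes of side $2^{-\ell_0}$ *blocks*. A block $S$ is specified by $D\ell_0$ binary digits. Pad these with zeros and split them into groups of lengths $\mu,\kappa,n$. This gives an address
$$S=(u,j,v),\qquad0\le u<M,\quad0\le j<n,\quad v\in\{0,1\}^n.$$
For $z\in\Omega$, let $S$ be its block and let $\tilde z\in[0,1]^D$ be the fractional part of $2^{\ell_0}z$.

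We use the standard multiscale rounding of piecewise polynomials; compare [17]. Put $\eta_l=2^{-(\ell_0+l)\beta}$. For each dyadic cube $I\subset[0,1]^D$ of side $2^{-l}$, $0\le l\le\ell_1$, we construct a polynomial $P_{S,I}(\tilde z)$ that is within $C_2\eta_l$ of $g(z)$ for $z\in S$, $\tilde z\in I$. Here $C_2$ is the constant in Whitney's inequality plus the number of multi-indices $\alpha$ with $|\alpha|\le\lfloor\beta\rfloor$.

For $l=0$, take Whitney's polynomial and call it $P_S$. If $I$ has parent $I'$, Whitney's polynomial for $I$ differs from $P_{S,I'}$ by $O(\eta_l)$ on $I$. Expand this difference in the basis $(2^l(\tilde z-z_I))^\alpha$, where $z_I$ is the lower corner of $I$. By equivalence of norms, the coefficients are $O(\eta_l)$. Rounding them gives
$$P_{S,I}=P_{S,I'}+\eta_l\sum_\alpha k_{S,I,\alpha}\,(2^l(\tilde z-z_I))^\alpha$$
with integers $|k_{S,I,\alpha}|\le k_0=O(1)$. The error is again at most $C_2\eta_l$.

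Write each such integer as $k=\sum_{i=1}^{k_0}(1_{k\ge i}-1_{k\le-i})$. There are $O(2^{D\ell_1})=O(n)$ cubes $I$. Telescoping therefore yields
$$\Big|g(z)-P_S(\tilde z)-\sum_{m=1}^{m_0}\varepsilon_m(u,j,v)\,1_{I_m}(\tilde z)\,p_m(\tilde z)\Big|\le C_2h^\beta,\qquad z\in\Omega,\tag{5}$$
with $m_0=O(n)$ and $\varepsilon_m\in\{0,1\}$. The cubes $I_m$ and the polynomials $p_m=\pm\eta_l(2^l(\tilde z-z_{I_m}))^\alpha$ do not depend on $S$. Since $|\alpha|\le\beta$ and $g$ is bounded, the monomial coefficients of every $p_m$ and $P_S$ have $\ell^1$ norm at most a constant $C_0$. For unused addresses, set $P_S=0$ and $\varepsilon_m=0$.

*Step 3: a linear matching test.* Let $\omega_1,\dots,\omega_{D\ell_1}$ be the leading binary digits of the coordinates of $\tilde z$, ordered by scale. A cube $I$ of side $2^{-l}$ corresponds to a prefix $\omega^I_1,\dots,\omega^I_{Dl}$, which we extend by zeros. Let $\zeta=(\zeta_0,\dots,\zeta_{2n})$ have $(0,v,1)$ in positions $j,\dots,j+n+1$ and zeros elsewhere. For a binary word $\xi$, define
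$$y_{\xi,I}(z)=\sum_{i=0}^n(\xi_i-\zeta_i)Q^{4(i-j)+1}+\sum_{i=n+1}^{2n}(\xi_i-\zeta_i)Q^{4(j+n+1-i)+2}+\sum_{i=1}^{D\ell_1}(\omega^I_i-\omega_i)Q^{4(Dl-i)+3}.$$
The exponents are distinct nonzero integers, and the coefficients lie in $\{-1,0,1\}$. The positive exponents correspond exactly to $j\le i\le j+n+1$ in the first two sums and to $i\le Dl$ in the third. Comparison with a geometric series gives
$$\begin{cases}|y_{\xi,I}|\le2/Q&\text{if }(\xi_j,\dots,\xi_{j+n+1})=(0,v,1)\text{ and }\tilde z\in I,\\|y_{\xi,I}|\ge Q/2&\text{otherwise.}\end{cases}\tag{6}$$

With $v_{n+1}=1$, put
$$Z=\sum_{i=1}^{n+1}v_i\big(Q^{4i+1}1_{j\le n-i}+Q^{4(n+1-i)+2}1_{j>n-i}\big),\qquad\vartheta=\sum_{i=1}^{D\ell_1}\omega_iQ^{-4i}.$$
The terms of $y_{\xi,I}$ containing $\zeta$ sum to $-Z$. Thus $y_{\xi,I}$ is a linear combination of the five functions $1,Q^{-4j},Q^{4j},Z,\vartheta$, with coefficients depending only on $(\xi,I)$. We also use the integer $\iota=j2^n+\sum_{i=1}^nv_i2^{i-1}$, which encodes $(j,v)$, and we write $P_S=P_{u,\iota}$.

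*Step 4: the map $\Phi$.* Starting from $t=z_i$, repeat
$$b=\operatorname{clip}\big(8(t-\tfrac12)/h\big),\qquad t\leftarrow2t-b.$$
On $\Omega$, this gives the first $\ell_0+\ell_1$ binary digits exactly, because $|t-\frac12|\ge h/8$ at each step. This is the digit extraction of [19], applied here only to the input.

One pass accumulates $u,j,\iota,\vartheta,\tilde z$, all of which are linear in $z$ and its digits. Another $O(n)$ layers accumulate $Q^{\pm4j}=\sum_{i=0}^{n-1}Q^{\pm4i}\sigma(1-|j-i|)$. A second pass accumulates $Z$, using $1_{j>n-i}=\operatorname{clip}(j-n+i)$ and the identity $bb'=\sigma(b+b'-1)$ for bits. Only boundedly many values are kept at any time.

The $(\ell_0+\ell_1+1)$-fold iterate of the tent map is $2\operatorname{dist}(z_i/h,\mathbb Z)$, so $\Lambda(z_i/h)$ is computed exactly on all of $[0,1]$. For $|\alpha|\le\lfloor\beta\rfloor$, apply Proposition 1(d) to the product $\chi\psi(z)\tilde z^\alpha$, and truncate the result to $[0,\min_i\Lambda(z_i/h)]$. We obtain $\phi_\alpha\in[0,1]$ with
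$$|\phi_\alpha-\chi\psi(z)\tilde z^\alpha|\le\delta\ \text{ for }z\in\Omega,\qquad\phi_\alpha=0\ \text{ for }z\notin\Omega.\tag{7}$$
So far the network is narrow and has depth $O(n+\log M)$.

Let $\varphi$ run over its outputs
$$1,\quad Q^{-4j},\quad Q^{4j},\quad Z,\quad\vartheta,\quad\iota,\quad\phi_\alpha,\tag{8}$$
and let $H$ bound their absolute values on the whole domain. The last layer of $\Phi$ consists of the $O(M)$ units appearing in
$$\varphi_{\ge i}=\sigma\big(\varphi+H(2u-2i+1)\big)-\sigma\big(H(2u-2i+1)\big),\qquad0\le i\le M.$$
On $\Omega$ we have $\varphi_{\ge i}-\varphi_{\ge i+1}=\varphi\,1_{u=i}$. Hence any linear combination of (8), *with coefficients depending arbitrarily on $u$*, agrees on $\Omega$ with a linear form in $\Phi$. If the combination involves only the $\phi_\alpha$, this form vanishes off $\Omega$, by (7). The map $\Phi$ does not depend on $g$.

*Step 5: the sigmoidal layer.* Apply Lemma 4 to each table $\varepsilon_m(u,\cdot,\cdot)$, and list the resulting words as $\xi(m,u,k)$, $1\le k\le2^{n+1}$. For a polynomial $p$, let $p[\phi]$ be obtained by replacing each $\tilde z^\alpha$ with $\phi_\alpha$. Our approximant is
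$$C_0\sum_{i=0}^{n2^n-1}G\Big(\frac{P_{u,i}[\phi]}{C_0},\,Q(\iota-i)\Big)+C_0\sum_{m=1}^{m_0}\sum_{k=1}^{2^{n+1}}G\Big(\frac{p_m[\phi]}{C_0},\,y_{\xi(m,u,k),I_m}\Big).\tag{9}$$
Each argument of $G$ stands for the linear form in $\Phi$ given by Step 4. The first arguments lie in $[-1,1]$, and we choose $Y$ in Lemma 3 to bound the second arguments. Thus (9) is a single layer of $O(n2^n)$ units.

Off $\Omega$, all first arguments vanish, so (9) equals $0=\chi\psi g$. On $\Omega$, Lemma 3, (6) and Lemma 4 show that (9) is within $Cn2^n\delta$ of
$$P_S[\phi]+\sum_m\varepsilon_m(u,j,v)\,1_{I_m}(\tilde z)\,p_m[\phi].$$
By (5) and (7), this is within $C(n\delta+h^\beta)$ of $\chi\psi g$. The total error is $O(h^\beta)$. Under (S1), the output coefficients have $\ell^1$ norm $O(n2^n/\delta)$, as claimed. ∎

**Lemma 6.** Assume (S1) or (S2), and let $J\ge C\log N$. Let $(\chi,z):X\to[0,1]\times[-1,1]^D$ be a narrow network of depth at most $c_1J$ on a compact set $X\subset\mathbb R^d$, where $c_1>0$ is sufficiently small in terms of its width. If $\|g\|_{B^\beta}=O(1)$, then $\chi g(z)$ is within $CK_-^{-\beta/D}$ of $\mathfrak H_{J,N,R}$. The same holds for a sum of boundedly many such functions. If $RN\log N\ge J^2$, the convolutional layers do not depend on $g$.

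*Proof.* Suppose $RN\log N\ge J^2$. Take $M=\lfloor c_1R\rfloor$, and let $n$ be maximal with $n2^n\le c_1N$. Then $Mn^22^n\asymp RN\log N$. Apply Lemma 5 to each summand, run the resulting maps $\Phi(\chi(x),z(x))$ in parallel, and realize them by Lemma 1. The convolutional depth is $O(c_1J+M+\log N)$. The matrix $A$ has $O(M)$ nonzero columns, and there are $O(n2^n)$ sigmoidal units. For small $c_1$ and large $C$, these numbers are at most $J$, $R$ and $N$, respectively.

Otherwise, Proposition 1(c,d) gives a narrow network $t(x)$ of depth $O(c_1J+\log J)$ that approximates the sum within $CJ^{-2\beta/D}$, with $|t|\le C_0$. Realize $\sigma(t+C_0)$ by Lemma 1. Then output $C_0G(t/C_0,0)$, using Lemma 3 with $\delta=J^{-2\beta/D}$.

In both cases, under (S1), $\|\mathbf c\|_1$ is bounded by a fixed power of $JN$. ∎

The lower bounds use the layerwise counting method of [19].

**Lemma 7.** Assume (L1) or (L2), and fix $\lambda,c_0>0$. Suppose that for every $m$ there are $m$ points on which functions in $\mathcal G$ realize all $2^m$ sign patterns, with absolute values at least $c_0m^{-\lambda}$. Then $E(\mathcal G)\ge cK_+^{-\lambda}$.

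*Proof.* First consider an activation with at most $p$ breakpoints, $p\ge1$, that is rational of bounded degree between them. Fix $m$ inputs and one of the at most $J^2$ pairs $(J_1,J_2)$.

The convolutional layers have $O(J)$ parameters, including the two unrestricted bias vectors. Once the signs of all preactivations before layer $j$ are fixed, the $O(mJ)$ preactivations of layer $j$ are polynomials of degree at most $j$ in these parameters. Applying Proposition 1(e) at each layer partitions the parameter space into at most $\exp(CJ^2\log(mJ))$ sets. On each set, $h^{(J_2)}$ is polynomial in the parameters at all $m$ inputs.

Write $A=A_1A_2$ with inner dimension $R$. The whole network then has $O(J^2+RN)$ parameters. On each set, comparing the last preactivations with the breakpoints involves $mNp$ polynomials of degree at most $J+2$. Once their signs are fixed, each output is a rational function of degree $O(JN)$. Its sign is that of its numerator times its denominator. Two more applications of Proposition 1(e) bound the number of output sign vectors by
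$$\exp\big(C(J^2+RN)\log(mpJN)\big).\tag{10}$$

Put $\epsilon=c_0m^{-\lambda}$. Under (L1), $p$ is constant. Under (L2), replace $\hat\sigma$ by a step function within uniform distance $\epsilon/(2(JN)^a)$. By monotonicity, $p\le Cm^\lambda(JN)^a$ breakpoints suffice, and each output changes by at most $\epsilon/2$.

Take $m=\lceil C_1K_+\rceil$. In both cases, (10) is at most $\exp(CK_+(1+\log C_1))$, which is less than $2^m$ for a large constant $C_1$. Some sign pattern is therefore missed. The corresponding function in $\mathcal G$ has distance at least $\epsilon/2$ from every network. ∎

**Proof of Theorem 1.** (i) Lemma 2, with $L$ a small multiple of $J$, gives a narrow network $\hat F=(\hat F_1,\dots,\hat F_{d^*})$ of depth at most $c_1J$. Since $f$ is Hölder continuous of order $\bar\beta$,
$$\|f^*-f\circ\hat F\|_\infty\le CJ^{-2r\bar\beta/(d-1)}.$$
Set $a_1=\max\{2,\,2r\bar\beta d^*/(\beta(d-1))\}$ and $N'=\min\{N,\lceil J^{a_1}\rceil\}$. Then $J\ge C\log N'$ for large $J$. Apply Lemma 6 with width $N'$, $\chi=1$, $z=\hat F$ and $g$ an extension of $f$. The additional error is at most $C(J^2+RN'\log N')^{-\beta/d^*}$. If $N'=N$, this is the second term of (2). If $N'<N$, it is bounded by the first. Finally, $RN\log N\ge J^2$ implies $RN'\log N'\ge J^2$, so in that case the convolutional layers do not depend on $f$.

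(ii) We apply Lemma 7 twice. In the relevant dimension, let $\rho_0$ be a smooth function supported in the open unit ball, with $\rho_0(0)=1$.

First take $F_\tau=d^{-r/2}x_\tau$. These features have norm one, because $(I-\Delta_0)x_\tau=d\,x_\tau$. Since $d^*<d$, their joint image is a ball in $\mathbb R^{d^*}$. Choose $m$ points $z_i$ in this ball with mutual distances at least $2t$, where $t=cm^{-1/d^*}$. The functions
$$f(z)=ct^\beta\sum_{i=1}^m\pm\rho_0\big((z-z_i)/t\big)\tag{11}$$
have Hölder norm at most one for small $c$. Lemma 7, applied at preimages of the $z_i$, gives the exponent $\lambda=\beta/d^*$.

Next take $f(z)=c\operatorname{sgn}(z_1)|z_1|^{\bar\beta}$ and $F_\tau=0$ for $\tau>1$. Choose $2t$-separated points $x^{(1)},\dots,x^{(m)}$ on the sphere, where $t=cm^{-1/(d-1)}$, and put
$$F_1(x)=ct^r\sum_{i=1}^m\pm\rho_0\big((x-x^{(i)})/t\big).\tag{12}$$
For an integer $k>r/2$, disjointness of the supports gives $\|F_1\|_\infty\le Cct^r$ and $\|(I-\Delta_0)^kF_1\|_\infty\le Cct^{r-2k}$. The moment inequality for fractional powers [24, Section II.5] states that
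$$\|(I-\Delta_0)^{r/2}F_1\|_\infty\le C\|F_1\|_\infty^{1-r/(2k)}\|(I-\Delta_0)^kF_1\|_\infty^{r/(2k)}.$$
The right side is at most one for small $c$. Lemma 7 now applies with $\lambda=r\bar\beta/(d-1)$. ∎

**Remark 1.** Let $\beta\le1$ and $d^*<d$. The proof in [1] uses order $N^{(d+3+r)/(2rd^*)}$ spline knots and order $N^{(d-1)/(rd^*)}$ cubature nodes. Its depth is of the order of their product, namely $N^\theta$ with
$$\theta=\frac{3d+1+r}{2rd^*}.$$
At this depth, the first term of (2) is $O(N^{-3\beta/d^*})$. Theorem 1 therefore gives a strictly larger exponent at the same depth and width. It also beats the rate of [1] with bounded rank and depth $o(N^{\theta/3})$. Table 1 lists the rates.

**Table 1.** Rates for smooth features, with $\beta\le1$ and $d^*<d$. Optimality refers to (L1) or (L2).

| Result | Depth | Rank | Error |
|---|---|---|---|
| [1] | $N^\theta$ | $\le d^*$ | $N^{-\beta/d^*}$ |
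| Theorem 1 | $(N\log N)^{(d-1)/(2rd^*)}$ | $O(1)$ | $(N\log N)^{-\beta/d^*}$ |
| Theorem 1, $\theta\le1$ | $N^\theta$ | unrestricted | $(N^{1+\theta}\log N)^{-\beta/d^*}$, optimal |
| Theorem 1, $\theta>1$ | $N^\theta$ | unrestricted | $N^{-2\theta\gamma}=o(N^{-2\beta/d^*})$, optimal up to a logarithmic factor |

The construction also applies without composite structure, and it settles the case of rough features.

**Corollary 1.** Let $J\ge C\log N$, and let $(\mathcal G,\lambda)$ be one of the following:

- the unit ball of $W^r_\infty(\mathbb S^{d-1})$, with $\lambda=r/(d-1)$;
- the unit ball of $W^\beta_\infty([0,1]^d)$, with $\lambda=\beta/d$;
- the class $\mathcal F$ for $r<1$, with $\lambda=r\bar\beta/(d-1)$.

Then $E(\mathcal G)\le CK_-^{-\lambda}$ under (S1) or (S2), and $E(\mathcal G)\ge cK_+^{-\lambda}$ under (L1) or (L2).

*Proof.* For the upper bound, apply Lemma 6 to (4) in the first case, and with $\chi=1$, $z=x$ in the second. In the third case, (4) shows that the features are Hölder continuous of order $r$. Hence $f^*$ is Hölder continuous of order $r\bar\beta<1$. The definition of $g_\nu$ in Lemma 2 then gives (4) for $f^*$, with $B^{r\bar\beta}$ in place of $B^r$, and Lemma 6 applies. The lower bounds follow from Lemma 7, using (11) on the cube and (12) on the sphere. ∎

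### 3.2. Approximating Functions with Polynomial Features

Let $P=(P_1,\dots,P_{d^*})$ consist of spherical polynomials of degree at most $n_0$ with $\|P_\tau\|_\infty\le1$. Put $\mathcal F_P=\{f\circ P:\|f\|_{W^\beta_\infty}\le1\}$. Here logarithmic depth is enough to remove the first term of (2).

**Theorem 2.** Under (S1) or (S2), if $J\ge C\log N$, then
$$E(\mathcal F_P)\le C(J^2+RN\log N)^{-\beta/d^*}.$$
Under (L1) or (L2), if $P(\mathbb S^{d-1})$ has nonempty interior in $\mathbb R^{d^*}$, then $E(\mathcal F_P)\ge c_PK_+^{-\beta/d^*}$.

*Proof.* By finite dimensionality, each $P_\tau$ is the restriction of a polynomial of degree at most $n_0$ with coefficients $O(1)$. By Proposition 1(d), a narrow network $\hat P$ of depth $O(\log(JN))$ approximates $P$ within $K_-^{-\beta/(\bar\beta d^*)}$. Truncate it to $[-1,1]^{d^*}$. Then $\|f\circ P-f\circ\hat P\|_\infty\le CK_-^{-\beta/d^*}$, and Lemma 6 gives the upper bound. For the lower bound, place the centers in (11) in a ball contained in $P(\mathbb S^{d-1})$ and apply Lemma 7. ∎

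**Remark 2.** For such features and an unrestricted matrix, the exact order is $(JN\log N)^{-\beta/d^*}$ throughout the range $C\log N\le J\le N$. The corresponding rate in [1, Theorem 2] is $N^{-\beta/d^*}$.

### 3.3. Approximating Functions with Symmetric Polynomial Features

Let $2\le n_0\le d$, and let $\mathcal F_{\rm sym}$ be the union of the classes $\mathcal F_P$ whose features are symmetric polynomials of degree at most $n_0$. Following [1,10], we pass to generators of the symmetric polynomials. One generator is constant on the sphere, which saves a dimension compared with the rate $N^{-\beta/n_0}$ of [1, Theorem 3].

**Theorem 3.** Let $D=\min\{d^*,n_0-1\}$ and $J\ge C\log N$. Then $E(\mathcal F_{\rm sym})\le CK_-^{-\beta/D}$ under (S1) or (S2), and $E(\mathcal F_{\rm sym})\ge cK_+^{-\beta/D}$ under (L1) or (L2).

*Proof.* Let $p_k(x)=\sum_ix_i^k$. A symmetric polynomial of degree at most $n_0$ is a polynomial of degree at most $n_0$ in $p_1,\dots,p_{n_0}$. Since $p_2=1$ on the sphere, we can write $P=T\circ p$, where
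$$p=(p_1/\sqrt d,\ p_3,\dots,p_{n_0}):\mathbb S^{d-1}\to[-1,1]^{n_0-1}.$$
By finite dimensionality, the polynomial map $T$ can be chosen with coefficients $O(1)$. After extending $f$, the function $f\circ T$ has bounded $W^\beta_\infty$ norm on this cube. Applying Theorem 2 to $P$ or to $p$, whichever has fewer components, gives the upper bound.

At a point of the sphere with distinct coordinates, the Jacobian of $(p_1,\dots,p_{n_0}):\mathbb R^d\to\mathbb R^{n_0}$ has full rank, by the Vandermonde formula. The image of this map thus contains a neighborhood of the value at that point. Taking the slice $p_2=1$ shows that $p(\mathbb S^{d-1})$ has nonempty interior. Use $D$ components of $p$ as features, set the remaining features to zero, and apply the lower bound of Theorem 2 in $D$ variables. ∎

## 4. Conclusions

In a DCNN with one fully connected layer, convolutional depth and final width multiply. Once the features are resolved and $N\ge J$, the optimal error for the outer function has order $(JN\log N)^{-\beta/d^*}$. A rank constraint replaces $JN$ by $RN$ as long as $RN\ge J^2$. For given features, one convolutional part serves all outer functions.

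The bounds do not match everywhere. When $RN$ is much smaller than $J^2$, they differ by at most a factor $C(\log J)^\gamma$. When $r\ge1$, $RN$ is much larger than $J^2$ and the first term of (2) dominates, we have not determined the exponent. The lower bound for the logistic function uses the restriction in (L2). Finally, the construction uses large inner weights, and its constants are not uniform in the dimension.
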